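\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Ex}{\mathbb E}
\begin{document}
\title{Superfast Low Rank Approximation with Relative $l_p$ Error\\ for Every Sparsity Pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An algorithm for low rank approximation ({\em LRA}) of an $m\times n$ matrix is {\em superfast} if it performs $o(mn)$ operations. Pan, Luan, Svadlenka, and Zhao analyzed such algorithms, in particular cross-approximation ({\em C-A}), on small perturbations of well-conditioned products of dense or sparse Gaussian factors. Their error bounds exceed the norm of the perturbation by factors that grow with $m$ and $n$, and they left the $l_1$ norm as a research challenge.

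We decrease the error factor to $1+\epsilon$ in every entrywise $l_p$ norm, $1\le p\le2$. The perturbation, the condition number, and the sparsity patterns are arbitrary. For fixed rank $r$ and fixed $\epsilon$ the cost is $O(m+n+mn\log^2(2\nu)/\nu)$, where $\nu$ is the number of nonzero entries of the sparsest rank-one term. This is optimal up to the logarithms, and superfast LRA of these inputs is possible if and only if $\nu\to\infty$. The cost is polynomial in $r/\epsilon$. Under the Frobenius norm the output is a CUR approximation of rank at most $r$, and for $p<2$ its rank is polynomial in $r/\epsilon$.

We deduce this from a theorem on a deterministic class of inputs, which includes matrices whose row and column spaces are both maximally coherent. A by-product is a polynomial time $(1+\epsilon)$-approximation, of rank polynomial in $r/\epsilon$, for $l_1$ LRA of an arbitrary matrix.
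\end{abstract}

\section{Introduction}

\subsection{Superfast LRA, hard inputs, and our goal}

Fix $p\in[1,2]$ and write $|M|:=(\sum_{i,j}|M_{ij}|^p)^{1/p}$ for matrices and vectors. Thus $p=2$ gives the Frobenius norm and $p=1$ the $l_1$ norm. We can read individual entries of an $m\times n$ real matrix
$$W=L+E,$$
where $L$ has rank at most $r$, and we seek a factored matrix $Y$ of low rank with $|W-Y|\le(1+\epsilon)|E|$. Some restriction on $L$ is needed, because a superfast algorithm cannot locate a single nonzero entry.

The first main result of \cite{PLSZ17} takes $L$ to be {\em factor-Gaussian}, that is, a product $G\Sigma H$ with dense or sparse Gaussian factors $G$, $H$ and a well-conditioned diagonal $\Sigma$. It states that, for sufficiently small $E$, superfast algorithms are likely to output a close approximation $CUR$, where $C$ and $R$ consist of columns and rows of $W$. The sequel \cite{PLSZ19} lists the smallness of $E$ and the distance from optimal error among the limitations of this theory. Superfast $l_1$ approximation of such inputs is posed as a challenge in \cite{PLSZ17}. We address all three issues and determine how the cost depends on the sparsity.

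\subsection{Sparse random inputs and our first main result}

Hereafter $\poly(x)$ denotes a quantity bounded by $(2x)^c$, and all unspecified constants depend only on $p$. {\em Cost} is the expected number of arithmetic operations, entry reads, and draws of scalar random variables. We assume exact arithmetic and charge the customary cubic cost for an SVD.

Let $G\in\mathbb R^{m\times r}$ and $H\in\mathbb R^{r\times n}$ have independent standard Gaussian entries in arbitrary prescribed positions and zeros elsewhere. Let $m_t$ and $n_t$ count the Gaussian entries in the $t$th column of $G$ and the $t$th row of $H$.

\begin{theorem}\label{main1}
Let $m_tn_t\ge\nu\ge1$ for all $t$, and let $0<\epsilon\le1/2$. Let $W=G\Sigma H+E$, where the diagonal matrix $\Sigma$ and the matrix $E$ are arbitrary and may depend on $G$ and $H$. Given $r$, $\nu$, $\epsilon$, and access to $W$, a randomized algorithm of cost
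$$\Big(m+n+\frac{mn\log^2(2\nu)}{\nu}\Big)\poly(r/\epsilon)$$
outputs a factored matrix $Y$ such that, with probability at least $1-\epsilon$,
\begin{equation}\label{goal}
|W-Y|\le(1+\epsilon)|E|.
\end{equation}
If $p=2$, then $Y=CUR$ has rank at most $r$ and uses $O(r\log(2r)+r/\epsilon^2)$ columns and rows of $W$. If $p<2$, then $Y$ has rank $\poly(r/\epsilon)$.
\end{theorem}

The algorithm is not told the patterns. Theorem \ref{lower} shows that $\Omega(mn/\nu)$ entries must be read, and the output factors have at least $m+n$ entries. Hence, for fixed $r$ and $\epsilon$ and for $\min\{m,n\}\to\infty$, {\em this input class admits superfast accurate LRA if and only if $\nu\to\infty$.}

\begin{example}\label{ex}
Let $m=n$ and $r=3$, with terms supported on blocks of sizes $1\times n$, $n\times1$, and $\sqrt n\times\sqrt n$. The row and column spaces both contain coordinate vectors. Nevertheless $\nu=n$, and the cost is $O(n\log^2n)$ for fixed $\epsilon$.
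\end{example}

\subsection{Diffuse matrices and our second main result}

\begin{definition}
Vectors $z_1,\dots,z_d$ are {\em $\kappa$-separated} if $|z_t|=1$ and $|c_t|\le\kappa|\sum_sc_sz_s|$ for all $t$ and all scalars $c_1,\dots,c_d$. A matrix $L$ is {\em $(r,\kappa,\gamma)$-diffuse} if it is a sum $\sum_t\sigma_tx_ty_t^T$ of at most $r$ terms, where $\sigma_1\ge\sigma_2\ge\dots>0$, both families $(x_t)$ and $(y_t)$ are $\kappa$-separated, and
$$|x_t(i)y_t(j)|^p\le\gamma\quad\text{for all }t,i,j.$$
We write $\sigma_t:=0$ beyond the last term.
\end{definition}

For $p=2$ the SVD is such a representation with $\kappa=1$. Only the {\em products} of entries of paired singular vectors need to be small.

\begin{theorem}\label{main2}
Let $W=L+E$, where $L$ is $(r,\kappa,\gamma)$-diffuse and $E$ is arbitrary. Given $r$, $\kappa$, $\gamma$, and $0<\epsilon\le1/2$, at the cost
$$(m+n+\gamma mn)\poly(r\kappa/\epsilon)$$
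one can compute factored matrices $X$ and $Y$ such that, with probability at least $1-\epsilon$:

(i) $X$ has rank at most $r$ and $|W-X|\le\poly(r\kappa/\epsilon)|E|$;

(ii) $Y$ satisfies (\ref{goal}). It has rank $\poly(r\kappa/\epsilon)$ if $p<2$ and is a CUR approximation as in Theorem \ref{main1} if $p=2$.
\end{theorem}

Every matrix of rank $r$ is $(r,\sqrt r,1)$-diffuse (Lemma \ref{john}). So at the cost $mn\poly(r/\epsilon)$ we also come within a factor $1+\epsilon$ of the best rank-$r$ error for {\em every} input.

\subsection{Our techniques}

Suppose that we have a crude LRA $X$. We show that the correction $L-X$ is nearly a sum of $3r$ rank-one terms, each having a known left factor, a known right factor, or only small entries. Random probes of the residual and one C-A step in each direction then yield row and column weights that dominate the useful part of every term. After rescaling by these weights the correction has bounded entries, and we compute a substitute for it by sampling. Finally, $r$ rounds of such refinement produce the crude LRA itself, whatever the condition number is.

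\subsection{Related works}

{\em Spectral and Frobenius norms.} For dense factors and $k\times l$ generators, the spectral error factor in \cite[Remark 6.1]{PLSZ19} is $O(\max\{m/k,n/l\})$. Chiu and Demanet \cite{CD13} analyze sublinear CUR algorithms under incoherence. If the top right singular space has coherence $\mu$, then $O(\mu r\log r+\mu r/\epsilon)$ uniformly sampled columns span a $(1+\epsilon)$-approximation \cite[Theorem 22]{WLZ14}. Together with sampled regression \cite{DMM08}, this approach already handles dense Gaussian factors for $p=2$, with a better dependence on $r/\epsilon$ than ours. It reads order $n^{3/2}$ entries for one $\sqrt n\times\sqrt n$ term and order $n^2$ in Example \ref{ex}.

The input model closest to ours is that of Cortinovis and Ying \cite{CY24}, who pair sparse factors with incoherent ones. Their spectral error factor is polynomial in the dimensions and proportional to the condition number, and their nucleus $U$ is computed from the whole matrix.

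{\em Exact recovery.} For $E=0$, see \cite{KS14} on adaptive and \cite{H26} on nonadaptive sampling. Ramazanli and P\'oczos \cite{RP20} combine random probes with whole rows and columns. At constant failure probability they read $O((m+n)r+mnr/(m_0n_0))$ entries, where $m_0$ and $n_0$ are the smallest support sizes in the column and row spaces. This is the nearest predecessor of our cost bound. It allows no perturbation, and $m_0=n_0=1$ in Example \ref{ex}.

{\em Entrywise $l_p$ norms.} The following algorithms read the entire input. Song, Woodruff, and Zhong \cite{SWZ17} reach the factor $\poly(r)\log n$. Mahankali and Woodruff \cite{MW21} reach about $\sqrt r$ for $p=1$ in polynomial time with increased rank. The $(1+\epsilon)$-approximations of \cite{BBBKLW19} and \cite{MW21} take time exponential in $\poly(r/\epsilon)$. The one in \cite{SWZ19} runs in polynomial time with increased rank but assumes that $E$ has i.i.d.\ entries.

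{\em Borrowed tools.} We use leverage scores \cite{DMM08}, stable multipliers \cite{SW11,SWZ17}, $l_p$ row sampling \cite{DDHKM09}, priority sampling \cite{DLT07}, and low rank subgradient steps under the nuclear norm (cf.\ \cite{AKKS12}). Sampling by residual magnitude goes back to \cite{DRVW06}, and random probing for C-A pivots appears in \cite{S14}. Subtracting a crude LRA before solving for a correction is an idea used in \cite{MW21}. Our main new ingredient is the construction of the weights in Section \ref{sweights}.

\subsection{Organization of the paper}

Part I collects auxiliary results, three of which are proved in the Appendix. In Part II we construct the weights (Section \ref{sweights}), refine a crude LRA (Section \ref{srefine}), and prove Theorem \ref{main2} (Section \ref{sloop}). In Part III we deduce Theorem \ref{main1}, prove the lower bounds, and summarize.

\bigskip
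\noindent{\bf\Large PART I. DEFINITIONS AND AUXILIARY RESULTS}

\section{Basic Definitions and Properties}

\subsection{Norms and bases}

We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ for the spectral, Frobenius, and nuclear norms, and $\|\cdot\|_p$ for the operator norm on $l_p$. Thus $|AMB^T|\le\|A\|_p\|B\|_p|M|$ and $|xy^T|=|x||y|$. We let $\dist(M,\mathcal V)$ be the least value of $|M-M'|$ over matrices $M'$ with columns in a subspace $\mathcal V$. The matrix $M\wedge N$ has entries $\min\{|M_{ij}|,|N_{ij}|\}$, and so
\begin{equation}\label{wedge}
|M_{ij}|\le|M_{ij}-N_{ij}|+(M\wedge N)_{ij}.
\end{equation}
Applying the definition of separation to each column gives
\begin{equation}\label{sep}
|v_t|\le\kappa\Big|\sum_sz_sv_s^T\Big|\quad\text{if the $z_s$ are $\kappa$-separated.}
\end{equation}

We use two classical facts about a $d$-dimensional subspace of $l_p$ (see \cite{W91}). By Auerbach's lemma it has a $1$-separated basis and is the range of a projector of norm at most $d$. By John's theorem it has a Euclidean norm $|\cdot|_o$ with $|x|_o\le|x|\le\sqrt d\,|x|_o$.

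\begin{lemma}\label{john}
A matrix of rank $d$ equals $\sum_{t\le d}\sigma_tx_ty_t^T$ for some $\sqrt d$-separated bases $(x_t)$ and $(y_t)$ of its column and row spaces.
\end{lemma}
\begin{proof}
Take the SVD with respect to John's Euclidean structures on the two spaces, and normalize the singular vectors in $l_p$. By orthogonality,
$|c_t|\le\sqrt d\,|c_tx_t|_o\le\sqrt d\,|\sum_sc_sx_s|_o\le\sqrt d\,|\sum_sc_sx_s|$. The same holds for the $y_t$.
\end{proof}

\subsection{Random multipliers and sampling}

A {\em stable matrix} is filled with independent copies of a standard symmetric $p$-stable variable $\xi$. Recall (see \cite{N20}) that $\sum_ix_i\xi_i$ is distributed as $|x|\xi$, that $\xi$ has a bounded density, and that $\Pr\{|\xi|>T\}=O(T^{-p})$. The next three lemmas are versions of known results from \cite{SW11}, \cite{DDHKM09}, and \cite{DMM08}, respectively.

\begin{lemma}\label{stable}
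Let $\mathcal V\subseteq\mathbb R^m$ have dimension $d$, and let $\Omega$ be a $k\times m$ stable matrix. With probability at least $1-\eta$, all $x\in\mathcal V$ satisfy
$$\text{(i) }|\Omega x|\le\poly(dk/\eta)|x|,\qquad\text{(ii) }|x|\le\poly(d/\eta)|\Omega x|\ \text{ if }k\ge d.$$
Given any basis of $\mathcal V$, at the cost $m\poly(d)$ we can compute a basis that is $\poly(d/\eta)$-separated with probability at least $1-\eta$.
\end{lemma}

\begin{lemma}\label{proj}
Given a basis of such a space $\mathcal V$, at the cost $m\poly(d/\eta)$ we can draw an $m\times m$ matrix $\Pi$ with range in $\mathcal V$ and $\poly(d/\eta)$ nonzero columns that has the following property. For every fixed $M$, with probability at least $1-\eta$, the matrix $\Pi$ is a projector onto $\mathcal V$ and $|\Pi M|\le\poly(d/\eta)|M|$.
\end{lemma}

\begin{lemma}\label{ls}
Let $Z\in\mathbb R^{m\times d}$ have orthonormal columns, and fix an accuracy $0<\omega\le1$. At the cost $m\poly(d/\omega)$ we can draw a $d\times m$ matrix $Z^\sharp$ with $O(d\log(2d)+d/\omega)$ nonzero columns such that, for every fixed $M$,
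$$\Ex\|Z^\sharp M-Z^TM\|_F^2\le\omega\|(I-ZZ^T)M\|_F^2.$$
\end{lemma}

Computing $\Pi M$ or $Z^\sharp M$ involves only a few rows of $M$.

\bigskip
\noindent{\bf\Large PART II. SUPERFAST LRA OF DIFFUSE INPUTS}
\medskip

Throughout this part $W=L+E$ and $L=\sum_t\sigma_tx_ty_t^T$ is $(r,\kappa,\gamma)$-diffuse. In Sections \ref{sweights} and \ref{srefine} we are given $0<\delta\le1/2$ and a factored matrix $X$ of rank $d\le r$, possibly zero. We write
$$F:=W-X,\qquad e:=|F|+|E|,\qquad\Delta:=L-X=F-E.$$
Thus $|\Delta|\le e$, and an entry of $F$ is available at the cost $O(r)$. The algorithms do not know $e$.

\section{Row and Column Weights}\label{sweights}

\subsection{Computation of the weights}

The {\em profile} of a nonzero vector $x$ is the probability vector $(|x(i)|^p/|x|^p)_i$.

\begin{algorithm}\label{algw}{\em Weights from random probes and a cross.}
\begin{description}
\item[{\sc Input:}] $X$, $\gamma$, $\delta$, an integer $s\ge1$, and access to $W$.
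\item[{\sc Output:}] Positive probability vectors $a\in\mathbb R^m$ and $b\in\mathbb R^n$.
\item[{\sc Computations:}]\mbox{}
\begin{enumerate}
\item By Lemma \ref{stable} with $\eta=\delta$, compute bases $z_1,\dots,z_d$ and $z'_1,\dots,z'_d$ of the column and row spaces of $X$.
\item Draw a Poisson number, of mean $s\gamma mn$, of independent uniform positions $(i,j)$, called {\em probes}. Give each an independent uniform label in $(0,1)$. Keep the $s$ probes with the largest ratios of $|F_{ij}|^p$ to the label, or all probes if there are fewer. Let $\mathcal I$ and $\mathcal J$ be the sets of their rows and columns.
\item For each $t\le d$, add to $\mathcal I$ the results of $s$ independent draws from the profile of $z_t$. Do the same for $\mathcal J$ and $z'_t$.
\item Let $a$ be the average of the profiles of $z_1,\dots,z_d$, of the nonzero columns $F_{:,j}$ with $j\in\mathcal J$, and of the vector of ones. Define $b$ likewise from the $z'_t$ and the rows $F_{i,:}$ with $i\in\mathcal I$.
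\end{enumerate}
\end{description}
\end{algorithm}

The cost is $(m+n+\gamma mn)\poly(rs)$, and each average has at most $4rs$ terms. With probability at least $1-2\delta$ both bases are $\kappa'$-separated for $\kappa'=\poly(r/\delta)$. In the next two lemmas we fix such an outcome of stage 1.

\subsection{Splitting the correction into rank-one terms}

Call a pair of vectors $(u,v)$ with $|u|=|v|=1$ {\em visible} if $u$ is one of the $z_t$, or $v$ is one of the $z'_t$, or $|u(i)v(j)|^p\le\gamma$ for all $i,j$.

\begin{lemma}\label{split}
There is $K_0=\poly(r\kappa/\delta)$, $K_0\ge\kappa'$, such that $|\Delta-\Delta_1|\le\delta e$ for a sum $\Delta_1=\sum_t\theta_tu_tv_t^T$ of at most $3r$ terms with visible pairs $(u_t,v_t)$ and $0\le\theta_t\le K_0e$.
\end{lemma}
\begin{proof}
We may assume that $e>0$. Let $\Pi$ and $\Pi'$ be projectors of norm at most $r$ onto the column and row spaces of $X$. The matrix $(I-\Pi)L=(I-\Pi)\Delta$ has norm at most $2re$, and so has $L(I-\Pi')^T$. Apply (\ref{sep}) to the families $(y_t)$ and $(x_t)$ and obtain
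\begin{equation}\label{twosmall}
\sigma_t|(I-\Pi)x_t|\le2r\kappa e,\qquad\sigma_t|(I-\Pi')y_t|\le2r\kappa e.
\end{equation}
Let $L_0$ be the sum of the terms of $L$ with $\sigma_t\le\sigma_*:=4r^3\kappa^2e/\delta$. Since $(I-\Pi)X=0$,
$$\Delta=L_0+\Pi(\Delta-L_0)+(I-\Pi)(\Delta-L_0)\Pi'^T+(I-\Pi)(L-L_0)(I-\Pi')^T.$$
By (\ref{twosmall}) the last summand has norm at most $r(2r\kappa e)^2/\sigma_*=\delta e$. Let $\Delta_1$ be the sum of the other three.

The terms of $L_0$ are visible. The second and third summands have norms at most $2r^2(e+r\sigma_*)$. Expand the columns of the second in the basis $(z_t)$ and the rows of the third in the basis $(z'_t)$. This gives at most $2r$ visible terms, whose coefficients are at most $2r^2\kappa'(e+r\sigma_*)$ by (\ref{sep}).
\end{proof}

\subsection{The overlap of the residual with a visible term}

Let $F\ne0$ and write $\phi_{ij}:=|F_{ij}|^p/|F|^p$. For a visible pair $(u,v)$ with profiles $\alpha$ and $\beta$, define its {\em overlap} with $F$ by
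$$\psi_{ij}:=\min\{\phi_{ij},\alpha_i\beta_j\}.$$
We view nonnegative arrays as measures, and a dot denotes summation over an index.

\begin{lemma}\label{cover}
For every fixed visible pair there is a random variable $\chi\ge0$ with $\Ex\chi\le6/\sqrt s$ such that
$$\sum_{i\in\mathcal A}\psi_{i\cdot}\le\chi+4rs^2a(\mathcal A)\quad\text{for all row sets }\mathcal A.$$
The same claim holds for column sets and $b$.
\end{lemma}
\begin{proof}
By symmetry it suffices to treat rows. If $u$ is one of the $z_t$, then $\psi_{i\cdot}\le\alpha_i\le4rs\,a_i$, and we take $\chi=0$. In the other two cases we define a random set of {\em hit} columns such that, for every fixed column set $\mathcal B$,
\begin{equation}\label{hit}
\Pr\{\text{no column of $\mathcal B$ is hit}\}\le\exp\Big(-\frac s2\sum_{j\in\mathcal B}\psi_{\cdot j}\Big),
\end{equation}
and such that all hit columns lie in $\mathcal J$ with probability at least $1-2/s$.

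If $v=z'_t$, take the $s$ columns drawn from $\beta$ at stage 3. Then (\ref{hit}) holds because $\psi_{\cdot j}\le\beta_j$.

Otherwise $\psi_{ij}\le\gamma$ for all $i,j$. Mark a probe at $(i,j)$ if its label is less than $\phi_{ij}/(2\gamma)$, and call a column hit if it contains a marked probe. The numbers of marked probes at distinct positions are independent Poisson variables with means $\min\{s\gamma,s\phi_{ij}/2\}\ge s\psi_{ij}/2$. This gives (\ref{hit}). Their total has mean at most $s/2$, so by Chebyshev's inequality it exceeds $s$ with probability at most $2/s$. When it does not exceed $s$, stage 2 keeps all marked probes, since they have larger ratios than the unmarked ones.

Now write $\zeta:=1/\sqrt s$. Call a position $(i,j)$ with $\alpha_i\beta_j>0$ {\em good} if
$$\phi_{ij}\ge\zeta\alpha_i\beta_j,\qquad\phi_{\cdot j}\le\beta_j/\zeta,\qquad\psi_{\cdot j}\ge\zeta\beta_j.$$
The positions violating any one condition have $\psi$-measure at most $\zeta$. For the first this follows from $\psi_{ij}<\zeta\alpha_i\beta_j$, for the second from $\psi_{\cdot j}\le\beta_j<\zeta\phi_{\cdot j}$, and for the third from $\psi_{\cdot j}<\zeta\beta_j$.

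Call row $i$ {\em found} if $(i,j)$ is good for some hit column $j$. If this column lies in $\mathcal J$, then
$$4rs\,a_i\ge\phi_{ij}/\phi_{\cdot j}\ge\zeta^2\alpha_i\ge\psi_{i\cdot}/s.$$
Let $w_i$ be the sum of $\beta_j$ over the good positions of row $i$. These positions have $\psi$-measure at most $\alpha_iw_i$. By (\ref{hit}) and the third condition, the row is not found with probability at most $\exp(-s\zeta w_i/2)$. So the expected measure of the good positions in rows that are not found is at most
$$\sum_i\alpha_iw_i\exp(-s\zeta w_i/2)\le\frac1{s\zeta}=\zeta.$$
Let $\chi$ be that measure, plus $3\zeta$, plus the indicator that some hit column is outside $\mathcal J$. Since $\psi$ has total mass at most $1$, the claimed inequality holds, and $\Ex\chi\le4\zeta+2/s\le6\zeta$.
\end{proof}

\subsection{A correction dominated by the weights}

\begin{theorem}\label{dominated}
There are $s,K=\poly(r\kappa/\delta)$ such that, with probability at least $1-3\delta$, the output of Algorithm \ref{algw} has the following property. Some sum $\Delta'=\sum_t\theta_t\bar u_t\bar v_t^T$ of at most $3r$ terms satisfies

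(i) $0\le\theta_t\le Ke$, $|\bar u_t|\le1$, $|\bar u_t(i)|^p\le Ka_i$, and $|\bar v_t(j)|^p\le Kb_j$ for all $t,i,j$;

(ii) $|F-\Delta'|\le|E|+2\delta e$;

(iii) $|X+\Delta'-L'|\le2\delta e$ for a matrix $L'$ of rank at most $r$.
\end{theorem}
\begin{proof}
If $F=0$, take $\Delta'=0$ and $L'=X$. Otherwise take $\Delta_1$ from Lemma \ref{split} and put
$$\omega:=\Big(\frac{\delta}{3r^2K_0}\Big)^2,\qquad s:=\Big\lceil\frac{144r}{\omega\delta}\Big\rceil^2,\qquad K:=\frac{48r^2s^2}{\omega}.$$
Apply Lemma \ref{cover} to the rows and columns for each term of $\Delta_1$. By Markov's inequality, with probability at least $1-\delta$ none of the at most $6r$ variables $\chi$ exceeds $\omega/4$.

Let $\mathcal A$ be the set of rows $i$ with $|u_t(i)|^p>Ka_i$ for some $t$, and define the column set $\mathcal B$ likewise. Then $a(\mathcal A)$ and $b(\mathcal B)$ are at most $3r/K$. Let $D$ and $D'$ be the coordinate projectors onto $\mathcal A$ and $\mathcal B$. Claim (i) holds for
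$$\Delta':=(I-D)\Delta_1(I-D'),\qquad\bar u_t:=(I-D)u_t,\qquad\bar v_t:=(I-D')v_t.$$

Let $\mathcal O$ be the set of positions in a row of $\mathcal A$ or a column of $\mathcal B$. By Lemma \ref{cover}, the overlap $\psi^{(t)}$ of the $t$th term satisfies $\psi^{(t)}(\mathcal O)\le2(\omega/4+12r^2s^2/K)=\omega$. Furthermore
$$(F\wedge\Delta_1)_{ij}\le\sum_t\min\{|F_{ij}|,\theta_t|u_t(i)v_t(j)|\}\le K_0e\sum_t(\psi^{(t)}_{ij})^{1/p}.$$
Hence the restriction of $F\wedge\Delta_1$ to $\mathcal O$ has norm at most $3rK_0e\sqrt\omega\le\delta e$. The matrix $F-\Delta'$ equals $F$ on $\mathcal O$ and $F-\Delta_1$ elsewhere. So (\ref{wedge}) gives $|F-\Delta'|\le|F-\Delta_1|+\delta e$, and (ii) follows because $F-\Delta=E$.

For (iii), reuse the projectors $\Pi,\Pi'$ of Lemma \ref{split}. Stage 4 ensures that $|Dz_t|^p\le4rs\,a(\mathcal A)\le\omega$. The coefficients of $\Pi x$ in the basis $(z_t)$ have moduli at most $\kappa'r|x|$. Therefore $\|D\Pi\|_p\le r^2\kappa'\sqrt\omega\le\delta/3$, and similarly $\|D'\Pi'\|_p\le\delta/3$. Put
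$$A:=I-D+D\Pi,\qquad A':=I-D'+D'\Pi',\qquad L':=ALA'^T.$$
Since $AXA'^T=X$, we have $L'-X=A\Delta A'^T$. This matrix is within $\delta e$ of $(I-D)\Delta(I-D')$, which is within $\delta e$ of $\Delta'$.
\end{proof}

\section{Superfast Refinement of a Crude LRA}\label{srefine}

\begin{theorem}\label{refine}
At the cost $(m+n+\gamma mn)\poly(r\kappa/\delta)$ we can compute a factored matrix $Y$ such that $|W-Y|\le|E|+\delta e$ with probability at least $1-\delta$. Its rank is at most $r$ if $p=2$ and is $\poly(r\kappa/\delta)$ if $p<2$.
\end{theorem}

It suffices to prove this with $O(\delta)$ in both places and then rescale $\delta$. We run Algorithm \ref{algw} and assume that the conclusions of Theorem \ref{dominated} hold.

\subsection{The Frobenius norm}

Let $p=2$. Draw $l:=\lceil9r^2K^3/\delta^6\rceil$ column indices independently from $b$. Let $Z$ be an orthonormal basis for the span of these columns of $W$ and the columns of $X$, and write $\Pi_\perp:=I-ZZ^T$. Draw $Z^\sharp$ with accuracy $\delta^3$, and output $Y:=Z(Z^\sharp W)_r$, where the subscript denotes SVD truncation to rank $r$.

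The average of $F_{:,j}\bar v_t(j)/b_j$ over the sampled indices lies in the range of $Z$. It has mean $F\bar v_t$ and, by claim (i), total variance at most $Ke^2/l$. Hence $\Ex|\Pi_\perp F\bar v_t|\le e\sqrt{K/l}$, and
$$\Ex|\langle\Pi_\perp F,\Delta'\rangle|\le3rKe^2\sqrt{K/l}\le\delta^3e^2.$$
So this inner product is at most $\delta^2e^2$ with probability at least $1-\delta$. Since $\Pi_\perp X=0$,
$$|W-ZZ^T(X+\Delta')|^2=|F-\Delta'|^2+2\langle\Pi_\perp F,\Delta'\rangle-|\Pi_\perp\Delta'|^2.$$
Claims (ii) and (iii) now give $|W-ZZ^TL'|\le|E|+6\delta e$.

Since $|\Pi_\perp W|\le e$, Lemma \ref{ls} gives $|Z^\sharp W-Z^TW|\le\delta e$ with probability at least $1-\delta$. By the optimality of truncation,
$$|Z^TW-(Z^\sharp W)_r|\le|Z^TW-Z^TL'|+2\delta e.$$
Adding the common orthogonal component $\Pi_\perp W$, we obtain $|W-Y|\le|E|+8\delta e$. This proves Theorem \ref{refine} for $p=2$.

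\subsection{Superfast minimization over a nuclear ball}

For $p<2$, view $m\times n$ arrays as functions on the set of positions with the probability measure $a_ib_j$. Associate with a function $g$ the matrix $g^\flat:=(\sqrt{a_ib_j}\,g_{ij})_{i,j}$, and let $\mathcal K:=\{g:\|g^\flat\|_*\le1\}$. For $g\in\mathcal K$ we have
$$\|g\|_{L^p}\le\|g\|_{L^2}=\|g^\flat\|_F\le1.$$

\begin{lemma}\label{solver}
Let $p<2$ and $0<\omega\le1$. Given access to the values of a function $f$, at the cost $(m+n)\poly(1/\omega)$ we can compute a factored $g\in\mathcal K$ of rank $\poly(1/\omega)$. If $\|f\|_{L^p}\le1/\omega$, then it satisfies
$$\Ex\|f-g\|_{L^p}^p\le\min_{g_*\in\mathcal K}\|f-g_*\|_{L^p}^p+\omega.$$
\end{lemma}
\begin{proof}
{\em A Lipschitz loss.} For $B\ge1$, let $h(x)$ equal $|x|^p$ on $[-B,B]$ and continue it by its tangent lines. Then $h$ is convex and $|h'|\le2B$, where we set $h'(0):=0$. The derivative of $h_0(x):=|x|^p-h(x)$ vanishes on $[-B,B]$ and has modulus at most $2|x|^{p-1}$ elsewhere. For $g\in\mathcal K$, let $w$ be the sum of the moduli of $f$ and $g$, so that $\|w\|_{L^p}\le2/\omega$. The inequalities of H\"older and Markov give
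$$\Big|\int h_0(f-g)-\int h_0(f)\Big|\le2\|g\|_{L^2}\|w\|_{L^p}^{p-1}\Pr\{w>B\}^{\frac1p-\frac12}\le\frac4\omega\Big(\frac2{\omega B}\Big)^{1-\frac p2}.$$
This is at most $\omega/4$ for some $B=\poly(1/\omega)$. It remains to minimize $\Phi(g):=\int h(f-g)$ over $\mathcal K$ within $\omega/2$.

{\em A low rank subgradient.} The function $\Gamma:=-h'(f-g)$ is a subgradient of $\Phi$ at $g$ in $L^2$. The matrix $A:=\Gamma^\flat/(2B)$ satisfies $|A_{ij}|\le\sqrt{a_ib_j}$. Draw $l$ indices $j$ independently from $b$, and form a matrix $C$ from the columns $A_{:,j}/\sqrt{lb_j}$. Then $\Ex CC^T=AA^T$ and
$$\Ex\|AA^T-CC^T\|_F^2\le\frac1l\sum_j\frac{\|A_{:,j}\|^4}{b_j}\le\frac1l.$$
If $Z$ is an orthonormal basis for the range of $C$, then $\|(I-ZZ^T)A\|^2\le\|AA^T-CC^T\|$. Draw $Z^\sharp$ with accuracy $l^{-1/2}$, and define $\tilde\Gamma^\flat:=2B\,ZZ^\sharp A$. This matrix has rank at most $l$ and is computed from $\poly(l)$ rows and columns of $f-g$. Since $\|A\|_F\le1$,
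$$\Ex\|\Gamma^\flat-\tilde\Gamma^\flat\|\le4Bl^{-1/4},\qquad\Ex\|\tilde\Gamma\|_{L^2}^2\le16B^2.$$

{\em The iteration.} Start from $g_0=0$. Let $g_{t+1}$ be the $L^2$ projection of $g_t-\tau\tilde\Gamma_t$ onto $\mathcal K$, where $\tilde\Gamma_t$ is computed at $g_t$ from fresh samples. For $g_*\in\mathcal K$,
$$2\tau\langle\tilde\Gamma_t,g_t-g_*\rangle\le\|g_t-g_*\|_{L^2}^2-\|g_{t+1}-g_*\|_{L^2}^2+\tau^2\|\tilde\Gamma_t\|_{L^2}^2.$$
Convexity and the duality of the spectral and nuclear norms give
$$\Phi(g_t)-\Phi(g_*)\le\langle\tilde\Gamma_t,g_t-g_*\rangle+2\|\Gamma_t^\flat-\tilde\Gamma_t^\flat\|.$$
Summing over $t$ shows that the average $g$ of $g_0,\dots,g_{T-1}$ satisfies
$$\Ex\Phi(g)-\Phi(g_*)\le\frac1{2\tau T}+8\tau B^2+8Bl^{-1/4}.$$
This is at most $\omega/2$ for suitable $1/\tau,T,l=\poly(1/\omega)$. Projection onto $\mathcal K$ only shrinks the singular values of the associated matrix. So the columns of all iterates lie in one space of dimension at most $Tl$, and every step can be performed on factored matrices at the stated cost.
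\end{proof}

\subsection{The $l_p$ norm for $p<2$}

Define $f_{ij}:=F_{ij}/(a_ib_j)^{1/p}$ and $g'_{ij}:=\Delta'_{ij}/(a_ib_j)^{1/p}$. This rescaling turns $|\cdot|$ into the $L^p$ norm. By claim (i) of Theorem \ref{dominated}, both $\max_{i,j}|g'_{ij}|$ and $\|g'^\flat\|_*$ are at most $K_1e$ for $K_1:=3rK^3$.

We first choose a radius without knowing $e$. Let $M$ be the largest modulus of $f$ at $N:=\lceil K_1^2/\delta^3\rceil$ independent positions drawn from the measure $a_ib_j$, and put $\rho:=K_1M/\delta$. Since $\Ex M\le Ne$, with probability at least $1-\delta$ we have $\rho\le K_2e$ for $K_2:=K_1N/\delta^2$. We claim that, also with probability at least $1-\delta$,
\begin{equation}\label{ball}
\min_{g\in\mathcal K}\|f-\rho g\|_{L^p}\le|E|+4\delta e.
\end{equation}
Suppose that the positions with $|f_{ij}|>\delta e$ have measure greater than $(\delta/K_1)^2$. Then $M>\delta e$ except with probability $\exp(-1/\delta)\le\delta$. In that event $g'\in\rho\mathcal K$, and (\ref{ball}) follows from claim (ii). If instead their measure is at most $(\delta/K_1)^2$, then $\|f\wedge g'\|_{L^p}\le2\delta e$. By (\ref{wedge}) and claim (ii), the choice $g=0$ then proves (\ref{ball}).

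If $\rho=0$, output $X$. Otherwise apply Lemma \ref{solver} to $f/\rho$ with $\omega:=\delta^3/K_2^2$, and output
$$Y:=X+\rho\big((a_ib_j)^{1/p}g_{ij}\big)_{i,j}.$$
If $\rho\le\delta e$, then every $g\in\mathcal K$ attains the minimum in (\ref{ball}) within $2\delta e$. If $\rho>\delta e$, then $\|f/\rho\|_{L^p}\le1/\delta\le1/\omega$. The excess in Lemma \ref{solver} is nonnegative, so it is at most $(\delta/K_2)^2$ with probability at least $1-\delta$. The minimum is then attained within $\rho(\delta/K_2)^{2/p}\le\delta e$. In both cases $|W-Y|\le|E|+6\delta e$, which completes the proof of Theorem \ref{refine}.

\section{Computation of a Crude LRA and the Proof of Theorem \ref{main2}}\label{sloop}

\subsection{Returning to rank $r$}

The next lemma adapts a sketching argument of \cite{SWZ17}. Its loss is only logarithmic in the rank of $Y$, which allows us to iterate.

\begin{lemma}\label{compress}
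Let $Y$ have rank at most $q$, where $q\ge r$, and let $\mathcal P$ be the range of $Y\Omega$ for an $n\times r$ stable matrix $\Omega$. With probability at least $1-\eta$,
$$\dist(L,\mathcal P)\le\poly(r/\eta)\log(2q)\,|L-Y|.$$
\end{lemma}
\begin{proof}
We use three events, each of probability at least $1-\eta/3$. By Lemma \ref{stable}(ii), the map $y^T\mapsto y^T\Omega$ on the row space of $L$ has an inverse of norm $\poly(r/\eta)$. Extend this inverse to $\mathbb R^r$ by orthogonal projection. We obtain a matrix $N$ with $L\Omega N=L$ and $\|N^T\|_p\le\poly(r/\eta)$. Hence
$$\dist(L,\mathcal P)\le|(L-Y)\Omega N|\le\poly(r/\eta)|(L-Y)\Omega|.$$
For a nonzero row $i$ of $L-Y$, the $(i,t)$ entry of $(L-Y)\Omega$ is $|(L-Y)_{i,:}|\,\xi_{it}$, where $\xi_{it}$ is distributed as $\xi$. Lemma \ref{stable}(i), applied to the row space of $L-Y$, bounds all $|\xi_{it}|$ simultaneously by $T=\poly(q/\eta)$. Finally $\Ex\min\{|\xi|,T\}^p=O(\log(2T))$. Markov's inequality for the truncated sum gives
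$$|(L-Y)\Omega|^p\le O(r\log(2T)/\eta)\,|L-Y|^p.\qedhere$$
\end{proof}

\subsection{Two C-A steps across a gap}

Given a space $\mathcal P\subseteq\mathbb R^m$ of dimension at most $r$, draw $\Pi_1$ for $\mathcal P$ by Lemma \ref{proj}. Then draw $\Pi_2$ for the row space $\mathcal Q$ of $\Pi_1W$, and put $X':=W\Pi_2^T$. These two C-A steps produce a matrix of rank at most $r$ at the cost $(m+n)\poly(r/\eta)$.

\begin{lemma}\label{jump}
Fix $k\in\{1,\dots,r\}$, and write $e_0:=\dist(L,\mathcal P)+|E|$ and $e':=|W-X'|+|E|$. For some $\Lambda_0=\poly(r\kappa/\eta)$, with probability at least $1-4\eta$,
$$\text{(i) }e'\le\Lambda_0e_0,\qquad\text{(ii) }e'\le\Lambda_0(\sigma_{k+1}+|E|)\ \text{ if }\sigma_k>\Lambda_0e_0.$$
\end{lemma}
\begin{proof}
Let $\lambda\ge1$ be the factor in Lemma \ref{proj}, and let $L_k$ be the sum of the first $k$ terms of $L$. Apply that lemma for $\Pi_1$ to the matrices $E$, $W-L_k$, and the residual that attains $\dist(L,\mathcal P)$. Apply it for $\Pi_2$ to the residual that attains $\dist(W^T,\mathcal Q)$. We obtain
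$$|(I-\Pi_1)L|\le2\lambda e_0,\qquad|(I-\Pi_1)W|\le2\lambda e_0,$$
$$|\Pi_1(W-L_k)|\le\lambda|W-L_k|,\qquad|W-X'|\le2\lambda\dist(W^T,\mathcal Q).$$
The rows of $\Pi_1W$ lie in $\mathcal Q$, and (i) follows.

By (\ref{sep}), $\sigma_t|(I-\Pi_1)x_t|\le2\kappa\lambda e_0$. Suppose that $\sigma_k>4r\kappa^2\lambda e_0$. Then separation gives $|(I-\Pi_1)x|\le|x|/2$ on the span of $x_1,\dots,x_k$. So the restriction of $\Pi_1$ to this span has an inverse of norm at most $2$. Compose the inverse with a projector of norm at most $r$ onto its domain. We obtain a matrix $N$ with $N\Pi_1L_k=L_k$ and $\|N\|_p\le2r$. The rows of $N\Pi_1W$ lie in $\mathcal Q$, and therefore
$$\dist(W^T,\mathcal Q)\le|(I-N\Pi_1)(W-L_k)|\le(1+2r\lambda)(r\sigma_{k+1}+|E|).$$
This proves (ii).
\end{proof}

\subsection{The complete algorithm}

\begin{algorithm}{\em Superfast LRA with relative error.}
\begin{description}
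\item[{\sc Input:}] $r$, $\kappa$, $\gamma$, $\epsilon$, and access to $W$.
\item[{\sc Output:}] The matrices $X$ and $Y$ of Theorem \ref{main2}.
\item[{\sc Initialization:}] Put $X:=0$ and $\eta:=\epsilon/(24r)$. Fix $\delta$ and $\Lambda$ as in the proof below.
\item[{\sc Computations:}]\mbox{}
\begin{enumerate}
\item Repeat $r$ times: refine $X$ to $Y$ by Theorem \ref{refine} with parameter $\delta$, compute $\mathcal P$ by Lemma \ref{compress}, and replace $X$ by the output $X'$ of the two C-A steps.
\item Refine $X$ to $Y$ by Theorem \ref{refine} with parameter $\epsilon/(16\Lambda^2)$.
\item If $p=2$, let $P$ be an orthonormal basis for the range of $Y$, and let $Q$ be one for the row space of $P^\sharp W$. Replace $Y$ by $W(Q^\sharp)^TQ^T$. Draw both $P^\sharp$ and $Q^\sharp$ with accuracy $\epsilon^2/12$.
\end{enumerate}
\end{description}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{main2}]
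Consider round $k$ of stage 1. Let $e$ and $e'$ be the values of $|W-X|+|E|$ before and after it. Theorem \ref{refine} gives $|L-Y|\le2|E|+\delta e$. By Lemmas \ref{compress} and \ref{jump}, there is $\Lambda=\poly(r\kappa/\epsilon)\log(2/\delta)$, $\Lambda\ge r$, such that, except with probability $\delta+5\eta$,
$$e_0\le\Lambda(|E|+\delta e),\qquad e'\le\Lambda e_0,$$
and $e'\le\Lambda(\sigma_{k+1}+|E|)$ whenever $\sigma_k>\Lambda e_0$. Since $\Lambda$ depends on $\delta$ only logarithmically, we can choose $1/\delta=\poly(r\kappa/\epsilon)$ so that $\delta\le\eta$ and $8\delta\Lambda^4\le1$. All rounds then succeed with probability at least $1-\epsilon/4$.

We prove by induction that
\begin{equation}\label{induction}
e\le4\Lambda^2(\sigma_k+|E|)\quad\text{after $k-1$ rounds}.
\end{equation}
For $k=1$ this holds because $e\le r\sigma_1+2|E|$. If it holds for $k$, then
$$\Lambda e_0\le\Lambda^2|E|+4\delta\Lambda^4(\sigma_k+|E|)\le2\Lambda^2|E|+\sigma_k/2.$$
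If $\sigma_k\le\Lambda e_0$, this yields $e'\le\Lambda e_0\le4\Lambda^2|E|$. Otherwise $e'\le\Lambda(\sigma_{k+1}+|E|)$. In both cases (\ref{induction}) holds for $k+1$.

Since $\sigma_{r+1}=0$, stage 1 ends with $e\le4\Lambda^2|E|$, which proves claim (i). Stage 2 then gives $|W-Y|\le(1+\epsilon/4)|E|$, except with probability $\epsilon/4$. This proves claim (ii) for $p<2$.

Let $p=2$, and let $Y'$ be the output of stage 3. We have $Q^T=MP^\sharp W$ for a small matrix $M$. So $Y'=W(Q^\sharp)^TMP^\sharp W$ is a CUR approximation of rank at most $r$ with the stated numbers of columns and rows. Write $\zeta_1:=|P^\sharp W-P^TW|$ and $\zeta_2:=|W(Q^\sharp)^T-WQ|$. By orthogonality,
$$|W-Y'|^2=|W-WQQ^T|^2+\zeta_2^2,$$
$$|W-WQQ^T|^2\le|W-PP^\sharp W|^2\le|W-Y|^2+\zeta_1^2.$$
Lemma \ref{ls} gives $\Ex(\zeta_1^2+\zeta_2^2)\le\epsilon^2|W-Y|^2/4$. Except with probability $\epsilon/4$, we conclude that
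$$|W-Y'|\le\sqrt{1+\epsilon}\,(1+\epsilon/4)|E|\le(1+\epsilon)|E|.$$
The cost bound follows by summing over the $r+1$ refinements and the other steps.
\end{proof}

\bigskip
\noindent{\bf\Large PART III. RANDOM INPUTS, LOWER BOUNDS, AND SUMMARY}

\section{Sparse Factor-Gaussian Matrices Are Diffuse}

Theorem \ref{main1} follows from the next result with $\eta=\epsilon/2$ and from Theorem \ref{main2} with $\epsilon/2$ in place of $\epsilon$. Very sparse columns of $G$ can be linearly dependent, and so the proof regroups the terms.

\begin{theorem}
Let $G$, $H$, and $\nu$ be as in Theorem \ref{main1}, let $0<\eta\le1/2$, and write $\lambda:=\ln(2r\nu/\eta)$. With probability at least $1-\eta$, the matrix $G\Sigma H$ is $(r,\poly(r),\poly(r)\lambda^2/\nu)$-diffuse for all diagonal $\Sigma$ simultaneously.
\end{theorem}
\begin{proof}
Put $N_0:=cr\lambda$ for a sufficiently large constant $c$. If $\nu<N_0^2$, the claim follows from Lemma \ref{john}. So let $\nu\ge N_0^2$. Denote the columns of $G$ and $H^T$ by $g_t$ and $h_t$.

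Suppose that $m_t\ge N_0$, and condition on the other columns of $G$. Choose $\lfloor m_t/r\rfloor$ disjoint blocks of $r$ positions in the support of $g_t$. Each block supports a Euclidean unit vector orthogonal to the other $r-1$ columns. The inner products of $g_t$ with these vectors are independent standard Gaussian variables. Since $p\le2$, the $l_p$ norm on a block is at least the Euclidean norm. So the $p$th power of the distance from $g_t$ to the span of the other columns is at least the sum of the $p$th powers of the moduli of these variables.

By Chernoff's bound, this sum is $\Omega(m_t/r)$ and $|g_t|^p=\Theta(m_t)$, except with probability $\eta/(4r)$. By the Gaussian tail bound, $\max_i|g_t(i)|^p=O(\ln(2rm_t/\eta))$, except with the same probability. The same argument applies to $H$. Hence, with probability at least $1-\eta$, the following hold whenever $m_t\ge N_0$, as do their counterparts for $h_t$ whenever $n_t\ge N_0$:

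(a) if $z=\sum_sc_sg_s$, then $|c_tg_t|\le\kappa_0|z|$, where $\kappa_0=O(r)$;

(b) the profile of $g_t$ has entries $O(\ln(2rm_t/\eta)/m_t)$.

Let $\mathcal T_1:=\{t:m_t<N_0\}$ and $\mathcal T_2:=\{t:n_t<N_0\}$. These sets are disjoint, and we let $\mathcal T_0$ contain the remaining indices. In the sum $\sum_t\Sigma_{tt}g_th_t^T$, normalize the nonzero terms with $t\in\mathcal T_0$. Rewrite the subsum over $\mathcal T_1$ by Lemma \ref{john}, and do the same for $\mathcal T_2$. There are at most $r$ terms in all.

{\em Separation.} Write a combination of the new left vectors as $z=z_0+z_1+z_2$ according to the three groups. By (a), the coefficients in group $\mathcal T_0$ are at most $\kappa_0|z|$, and $|z_0|+|z_2|\le r\kappa_0|z|$. Therefore $|z_1|\le(1+r\kappa_0)|z|$. By Lemma \ref{john} all coefficients are at most $\sqrt r(1+r\kappa_0)|z|$. The right vectors are treated in the same way.

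{\em Small entries.} For $t\in\mathcal T_0$, property (b) bounds the $p$th powers of the entries of the normalized term by
$$O\big(\ln^2(2rm_tn_t/\eta)/(m_tn_t)\big)=O(\lambda^2/\nu).$$
For $t\in\mathcal T_1$ we have $n_t\ge\nu/N_0\ge N_0$, so the profile of $h_t$ has entries $O(\lambda N_0/\nu)$. By (a), every vector $y$ with $|y|=1$ in the span of these $h_t$ satisfies
$$|y(j)|^p\le(r\kappa_0)^p\,O(\lambda N_0/\nu)\le\poly(r)\lambda^2/\nu.$$
The entries of the matching left vector have moduli at most $1$. The group $\mathcal T_2$ is symmetric.
\end{proof}

\section{Lower Bounds and Limitations}

The following theorem quantifies the single-entry example of \cite{PLSZ17}.

\begin{theorem}\label{lower}
Fix patterns with $m_1n_1=\nu\ge1$, and permute the rows of $G$ and the columns of $H$ independently and uniformly at random. Let either $\Sigma=\mathrm{diag}(1,0,\dots,0)$, or $\Sigma=I$ with all other terms dense. An algorithm that reads at most $N$ entries of $W=G\Sigma H$ outputs $W$ with probability at most $N\nu/(mn)$.
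\end{theorem}
\begin{proof}
In both cases $W=W_0+g_1h_1^T$, where $W_0$ is independent of $(g_1,h_1)$. Condition on $W_0$ and on the random choices of the algorithm, and run it on $W_0$ for at most $N$ reads. Each position read lies in the support of $g_1h_1^T$ with probability $\nu/(mn)$. If none does, the run on $W$ is identical. Its output is then a fixed matrix, which equals $W$ with probability zero.
\end{proof}

Here $E=0$, so any error bound proportional to $|E|$ forces exact recovery. Thus $\Omega(mn/\nu)$ reads are necessary for constant success probability, for every norm and every output rank. Markov's inequality extends this to expected cost. A Gaussian multiple of a randomly placed block of ones, with area between $1/\gamma$ and $4/\gamma$, shows in the same way that Theorem \ref{main2} needs $\Omega(\gamma mn)$ reads for $1/(mn)\le\gamma\le1$.

\begin{remark}
For $p=1$ the output cannot be a small CUR approximation (cf.\ \cite{SWZ17}). Let $L$ be the $n\times n$ matrix of ones and let $E=nI$, so that $|E|=n^2$. Fix $l\le n/2-1$ columns of $W$. A combination of them with coefficient sum $c$ approximates any other column with error at least
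$$n+n|c|+(n-2l-2)|1-c|\ge2n-2l-2.$$
For $l=o(n)$ the total error is at least $(2-o(1))|E|$.
\end{remark}

\begin{remark}
For $1<p<2$, constant-factor approximation with rank exactly $r$ has no polynomial time algorithm under the Small Set Expansion and Exponential Time Hypotheses \cite{BBBKLW19}. Since $\gamma=1$ covers all inputs, this is a barrier to removing the rank increase in Theorem \ref{main2}(ii). If only reads are counted, a best rank-$r$ approximation $Y'$ of $Y$ needs no further reads and satisfies
$$|W-Y'|\le|W-Y|+|Y-L|\le(3+2\epsilon)|E|.$$
\end{remark}

\section{Summary and Research Directions}

We obtained relative error $1+\epsilon$ at sublinear cost for arbitrarily perturbed factor-Gaussian matrices, in the Frobenius norm, the $l_1$ norm, and all norms in between. For fixed rank and accuracy, the worst case cost is determined by the size $\nu$ of the sparsest term, up to a factor $\log^2(2\nu)$.

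Our polynomials in $r/\epsilon$ have large degrees, which we have not optimized, and the degree in Lemma \ref{solver} grows as $p$ approaches $2$. The guarantees concern our algorithm rather than unmodified C-A iterations. Three questions remain.

(i) What is the optimal dependence of the cost on $r$ and $\epsilon$?

(ii) For Gaussian factors and $p<2$, can (\ref{goal}) be reached with rank exactly $r$ at the same cost?

(iii) Do the results extend to $p>2$ and to the Chebyshev norm?

\appendix
\section{Proofs of the Auxiliary Lemmas}

\begin{proof}[Proof of Lemma \ref{stable}]
Let the columns of $Z$ form an Auerbach basis of $\mathcal V$. The entries of $\Omega Z$ are distributed as $\xi$, so with probability at least $1-\eta/2$ all of them are $O(dk/\eta)$. Since $\max_t|c_t|\le|Zc|$, this gives (i).

For (ii), let $A$ consist of the first $d$ rows of $\Omega Z$. Condition on all its rows but one, and take a Euclidean unit vector $c$ orthogonal to them. Its inner product with the remaining row is distributed as $|Zc|\xi$, where $|Zc|\ge d^{-1/2}$. The density of $\xi$ is bounded. So with probability at least $1-\eta/2$, every row is at distance $\Omega(\eta d^{-3/2})$ from the span of the others. The reciprocals of these distances are the Euclidean norms of the columns of $A^{-1}$, and (ii) follows.

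For the last claim, take $k=d$ and any basis $V$ of $\mathcal V$, and put $V':=V(\Omega V)^{-1}$. Since $\Omega V'c=c$, the norms $|V'c|$ and $|c|$ agree within a factor $\poly(d/\eta)$. Normalize the columns of $V'$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{proj}]
By Lemma \ref{stable}, compute a basis $Z$ that is $\kappa'$-separated with probability at least $1-\eta/3$, for $\kappa'=\poly(d/\eta)$. Put $\pi_i:=|Z_{i,:}|^p/d$. Let $S$ have $l$ independent rows, each equal to $\pi_i^{-1/p}$ times the $i$th coordinate vector with probability $\pi_i$.

A row $w$ of $SZ$ has Euclidean norm at most $d$, and for every vector $c$,
$$\Ex(wc)^2\ge(\Ex|wc|^p)^{2/p}=|Zc|^2\ge\|c\|^2/(d\kappa'^2).$$
The matrix $(SZ)^TSZ/l$ deviates from its mean by at most $d^4/l$ in expected squared Frobenius norm. So for some $l=\poly(d/\eta)$, its least eigenvalue is at least $1/(2d\kappa'^2)$ with probability at least $1-\eta/3$. Then $\Pi:=Z(SZ)^+S$ is a projector onto $\mathcal V$, and $|\Pi M|\le\poly(d/\eta)|SM|$. Finish by Markov's inequality, since $\Ex|SM|^p\le l|M|^p$.
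\end{proof}

\begin{proof}[Proof of Lemma \ref{ls}]
Put $\pi_i:=\|Z_{i,:}\|^2/d$ and $l:=\lceil8d\ln(2d)+8d/\omega\rceil$. Let $S$ have $l$ independent rows, each equal to $(l\pi_i)^{-1/2}$ times the $i$th coordinate vector with probability $\pi_i$. The matrix $A:=Z^TS^TSZ$ has mean $I$ and is a sum of independent positive semidefinite matrices of norm $d/l$. For such a sum the matrix Chernoff bound \cite{T12} gives
$$\Pr\{\lambda_{\min}(A)<1/2\}\le d\exp(-l/(8d))\le1/2.$$
Redraw $S$ until $\lambda_{\min}(A)\ge1/2$, and put $Z^\sharp:=A^{-1}Z^TS^TS$.

For $M':=(I-ZZ^T)M$ we have $Z^\sharp M-Z^TM=A^{-1}Z^TS^TSM'$. Before conditioning, $Z^TS^TSM'$ is a sum of independent centered matrices, and its expected squared Frobenius norm is at most $(d/l)\|M'\|_F^2$. Conditioning costs a factor of at most $2$, and $\|A^{-1}\|^2\le4$.
\end{proof}

\end{document}
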